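\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}

\begin{document}
\title{\textbf{The Critical Matrix Dimension in the Central Limit Theorem for a Stationary Semicircular Sequence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary semicircular sequence with correlation function $\rho$ is the large-$n$ limit of a stationary sequence of $n\times n$ GUE matrices $X_t$. We ask how large $n$ must be for the free central limit theorem to describe the spectrum of the centered sum of $U(X_1),\dots,U(X_N)$. Suppose that $U$ has polynomial growth and Chebyshev rank at least $k$, that $\sum|\rho(t)|^k<\infty$, and that $n=n(N)\to\infty$. Put $\Lambda_N^2=N^{-1}\sum_{s,t\le N}(\rho+\rho^2)(s-t)$. The predicted semicircle law holds for all such polynomials if and only if $\Lambda_N=o(n)$, for all such continuous functions if and only if $\Lambda_N=O(n/\log n)$, and for all such Borel functions if and only if $\Lambda_N=o(n/\log n)$. These thresholds do not depend on $k$. For smaller $n$, under regularity and non-degeneracy assumptions on $U$, we describe the spectrum by a free sum with classical Gaussian coefficients. For polynomials and power-law correlations, the limits include semicircle laws with a random radius and random laws that are almost surely not semicircular.
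\end{abstract}

\noindent\textbf{AMS Subject Classifications:} 46L54 $\cdot$ 60B20 $\cdot$ 60F05 $\cdot$ 60G10

\section{Introduction}

There are two parallel central limit theorems for non-linear functionals of a long-range dependent sequence. In classical probability, Breuer and Major \cite{BM} and Giraitis and Surgailis \cite{GS} obtain a Gaussian limit when $\sum|\rho(t)|^k<\infty$, where $k$ is the Hermite rank of the functional. In free probability the same condition gives a semicircular limit, with the Chebyshev rank in place of the Hermite rank. This was proved for polynomials by Nourdin and Taqqu \cite{NT} (see also \cite{KNPS}), and for continuous functions by Wang \cite{Wang}, who presents the two theorems side by side.

The two settings are the ends of one family. A stationary sequence of $n\times n$ GUE matrices $X_t$ is a Gaussian sequence when $n=1$, and it becomes a semicircular sequence as $n\to\infty$. So the free theorem describes the spectrum of $\sum_{t\le N}U(X_t)$ when $n$ tends to infinity \emph{before} $N$. How large does $n$ really have to be, and what does the spectrum look like when $n$ is smaller? The question is not only about error terms, because a high Chebyshev rank does not give a high Hermite rank at finite $n$. For instance, $x^3-2x$ has Chebyshev rank three, but
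\[X^3-2X={:}X^3{:}+n^{-1}(\Tr X)I\]
has a component in the first Wiener chaos. This component is small, and long memory amplifies it.

Our main result, Theorem \ref{main}, gives necessary and sufficient conditions on $n$ for three classes of functionals. It assumes nothing about $\rho$ beyond the summability condition of the free theorem. When $\rho(t)\sim|t|^{-D}$ with $1/k<D<1$, the critical dimension is $N^{(1-D)/2}$ for the class of polynomials of rank at least $k$, however large $k$ is. For the class of continuous functions it is larger by exactly one logarithm.

In Section 4 we go below the critical dimension. Theorem \ref{model} identifies the object that replaces the free sum, for continuous functions that are H\"older at $\pm2$, have rank at least three and satisfy a non-degeneracy condition. Theorem \ref{phase} gives the phase diagram for non-degenerate polynomials and power-law correlations. In one phase the spectrum is not self-averaging, although $n\to\infty$. Which limit occurs there is decided by the two lowest Chebyshev coefficients of the \emph{first} kind.

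The closest earlier work on matrices is the following. Anshelevich and Buzinski \cite{AB} developed the algebra of Hermite trace polynomials, which are the Wick products used below, and our product rule (\ref{product}) is a special case of their product formulas. Donati-Martin and Rouault \cite{DMR} proved a Breuer--Major theorem at fixed dimension for matrix Hermite polynomials of a stationary Gaussian matrix process. The Gaussian coefficients in our limit model are the known fluctuations of traces \cite{CD,MS,DJP}. For scalar sequences, Bai and Taqqu \cite{BT} showed that a small shift destroys a high Hermite rank, and they found the critical size of the shift.

Our problem differs from these in two ways. First, $n$ and $N$ grow together, so we need a diagram formula whose error is uniform in $N$. Second, the perturbation of the rank is created by the matrix model itself, and it has to be computed for functions that are not smooth. We do this through an exact formula in terms of Hermite functions.

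\section{Preliminaries}

\subsection{The Free Central Limit Theorem}
Let $\rho$ be a real positive definite function on $\mathbb Z$ with $\rho(0)=1$. Throughout, $k\ge1$ is a fixed integer and
\begin{equation}\label{summable}
K:=\sum_{t\in\mathbb Z}|\rho(t)|^k<\infty .
\end{equation}
Choose unit vectors $e_t$ in a real Hilbert space with $\langle e_s,e_t\rangle=\rho(s-t)$, and put
\[v_j=v_j(N):=\sum_{s,t=1}^N\rho(s-t)^j=\Big\|\sum_{t=1}^Ne_t^{\otimes j}\Big\|^2 .\]
Then $v_j\le v_2$ for $j\ge2$. For $j\ge k$ we have $v_j\le KN$ and $v_j/N\to\sum_t\rho(t)^j$.

Let $\{x_t\}$ be a centered semicircular sequence with covariance $\rho$ in a tracial $W^*$-probability space $(\mathcal A,\phi)$. The Chebyshev polynomials $U_0=1$, $U_1=x$, $U_{j+1}=xU_j-U_{j-1}$ are orthonormal for the density $p(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$. We write $c_j=c_j(U)=\int UU_j\,p$.

\begin{mydef}
$\U_k$ is the space of real Borel functions $U$ on $\R$, of at most polynomial growth, with $c_0=\dots=c_{k-1}=0$. For $U\in\U_k$ put $\sigma^2=\sum_{j\ge k}c_j^2\sum_t\rho(t)^j$.
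\end{mydef}

Let $\SC(0,\sigma^2)$ be the centered semicircle law of variance $\sigma^2$, with $\SC(0,0)=\delta_0$. We use two facts from \cite{NT,Wang}.
\begin{enumerate}
\item \emph{The free diagram formula.} Arrange points on a line in consecutive rows of lengths $a_1,\dots,a_m$. Then $\phi(U_{a_1}(x_{t_1})\cdots U_{a_m}(x_{t_m}))$ is the sum, over non-crossing pairings with no pair inside a row, of $\prod_{i<j}\rho(t_i-t_j)^{l_{ij}}$. Here $l_{ij}$ counts the pairs joining rows $i$ and $j$. The free cumulant is the same sum over connected pairings.
\item \emph{The free central limit theorem.} For a polynomial $U\in\U_k$, the sums $N^{-1/2}\sum_{t\le N}U(x_t)$ converge in moments to $\SC(0,\sigma^2)$.
\end{enumerate}

\subsection{Wick Products of Matrices}
Let $X_t$ be jointly Gaussian centered Hermitian $n\times n$ matrices with
\[\E[X_s(a,b)X_t(c,d)]=n^{-1}\rho(s-t)\,\delta_{ad}\delta_{bc}.\]
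Put $X=X_1$ and $\tr=n^{-1}\Tr$. For a random Hermitian matrix $M$, let $\|M\|^2=\E\tr M^2$. For a random self-adjoint element $m$ of $\mathcal A$, let $\|m\|^2=\E\phi(m^2)$. Their spectral distributions $\mu_M$ and $\mu_m$ are random elements of the space $\mathcal P_2$ of laws with finite variance, which carries the quadratic Wasserstein distance. The Hoffman--Wielandt inequality, which also holds in $(\mathcal A,\phi)$ \cite{BV}, gives
\begin{equation}\label{HW}
\E\operatorname{dist}(\mu_A,\mu_B)^2\le\|A-B\|^2 .
\end{equation}

Let $U^{(j)}=U^{(j)}(X)$ be the entrywise projection of $U(X)$ on the $j$-th Wiener chaos, and let $d_j(U)=\|U^{(j)}\|$. Different chaoses are orthogonal. By Mehler's formula, every matrix function $F$ with entries in the $j$-th chaos satisfies
\begin{equation}\label{mehler}
\Big\|\sum_{t=1}^NF(X_t)\Big\|^2=v_j\|F(X)\|^2 .
\end{equation}

\begin{mydef}
A type $\tau=(a;b_1,\dots,b_r)$ consists of an integer $a\ge0$ and an unordered list of $r\ge0$ positive integers. Its degree is $|\tau|=a+\sum b_i$, and it is simple if $r\le1$. Using entrywise Wick products, put
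\[W_\tau(X)={:}X^a\,\Tr X^{b_1}\cdots\Tr X^{b_r}{:}\,,\qquad Z_\tau=\sum_{t=1}^NW_\tau(X_t).\]
\end{mydef}

Let $g^{(1)},g^{(2)},\dots$ be independent centered classical Gaussian sequences with $\E g^{(b)}_sg^{(b)}_t=b\rho(s-t)^b$. For simple types, the free counterparts of $Z_a$ and $Z_{a;b}$ are
\[z_a=\sum_{t=1}^NU_a(x_t),\qquad z_{a;b}=\sum_{t=1}^Ng^{(b)}_tU_a(x_t).\]

\subsection{The Diagram Formula for Matrices}
\begin{lemma}\label{diagram}
Let $\tau_1,\dots,\tau_m$ be types of positive degree, and split $\{1,\dots,m\}$ into intervals $I_1,\dots,I_r$. There is a constant $C$, independent of $n$ and $N$, such that
\[\Big|\E\prod_l\tr\prod_{i\in I_l}Z_{\tau_i}\Big|\le C\prod_iv_{|\tau_i|}^{1/2}.\]
If all the types are simple, then
\[\Big|\E\prod_l\tr\prod_{i\in I_l}Z_{\tau_i}-\E\prod_l\phi\Big(\prod_{i\in I_l}z_{\tau_i}\Big)\Big|\le\frac Cn\prod_iv_{|\tau_i|}^{1/2}.\]
As $n\to\infty$, the Gram matrix of the $W_\tau$ of any given degree converges to a diagonal matrix with positive diagonal entries.
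\end{lemma}

\begin{proof}
By Wick's formula, the first expectation equals $\sum_\pi n^{\chi(\pi)}J_N(\pi)$. Here $\pi$ runs over the pairings of the letters $X$ with no pair inside a single factor $W_{\tau_i}$, and
\[J_N(\pi)=\sum_{t_1,\dots,t_m=1}^N\ \prod_{i<j}\rho(t_i-t_j)^{l_{ij}} .\]
This is a complete contraction of the tensors $\sum_te_t^{\otimes|\tau_i|}$ along a graph without loops. Contracting one tensor at a time and using the Cauchy--Schwarz inequality, we get $|J_N(\pi)|\le\prod_iv_{|\tau_i|}^{1/2}$.

Regard $\pi$ as a ribbon graph, with a large vertex for each $\tr$ and a small vertex for each $\Tr$. Each face gives a factor $n$. Each edge and each large vertex gives a factor $1/n$. By Euler's formula, a component of genus $g$ with $r'$ large and $s'$ small vertices contributes $2-2g-2r'-s'$ to $\chi(\pi)$. A small vertex has positive degree and carries no loop, so $r'\ge1$ or $s'\ge2$. Therefore $\chi(\pi)\le0$, which proves the first bound. Equality holds exactly when each component is planar and consists either of one large vertex or of two small vertices.

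Now let the types be simple and consider the pairings with $\chi(\pi)=0$. At each large vertex they give the free diagram formula. Two small vertices can be joined only if they have the same degree $b$, and then in $b$ planar ways, which gives the covariance of $g^{(b)}$. So these pairings sum to the second expectation, and the second bound follows.

Finally take $N=1$, $m=2$, $r=1$ and arbitrary types. A pairing with $\chi(\pi)=0$ exists if and only if $\tau_1=\tau_2$.
\end{proof}

From now on $n=n(N)\to\infty$. We write $M_N\approx m_N$ if $\E f(\mu_{M_N})-\E f(\mu_{m_N})\to0$ for every bounded Lipschitz function $f$ on $\mathcal P_2$. By (\ref{HW}), this relation is preserved under approximation of both sides in the norm $\|\cdot\|$.

\begin{lemma}\label{transfer}
Let $\tau$ run over a fixed finite set of simple types of positive degree. If real numbers $u_\tau=u_\tau(N)$ satisfy $\sum u_\tau^2v_{|\tau|}=O(1)$, then $\sum u_\tau Z_\tau\approx\sum u_\tau z_\tau$.
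\end{lemma}

\begin{proof}
Call the two sums $M_N$ and $m_N$. All their expected moments are bounded, so the laws of $\mu_{M_N}$ and $\mu_{m_N}$ are tight in $\mathcal P_2$. Let $\mu$ and $\nu$ be their limits in law along a subsequence. By Lemma \ref{diagram}, the measures $\E\mu^{\otimes r}$ and $\E\nu^{\otimes r}$ on $\R^r$ have the same moments.

In the expansion of $\E\phi(m_N^{2l})$ there are at most $C^l$ choices of types and non-crossing pairings, and at most $C^l(2l-1)!!$ ways to join the small vertices. Hence $\E\phi(m_N^{2l})\le C^ll!$. So $\E\nu^{\otimes r}$ has sub-Gaussian marginals and is determined by its moments. Thus $\E\mu^{\otimes r}=\E\nu^{\otimes r}$ for every $r$, which means that $\mu$ and $\nu$ have the same law.
\end{proof}

\section{The Critical Dimension}

\subsection{Notations}
For $U\in\U_k$ put
\[S_N=\sum_{t=1}^N\big(U(X_t)-\E U(X_t)\big),\qquad \Lambda_N=\Big(\frac{v_1+v_2}{N}\Big)^{1/2}.\]
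We say that $U$ \emph{obeys the semicircle law} if the spectral distribution of $N^{-1/2}S_N$ converges weakly in probability to $\SC(0,\sigma^2)$. We call $U$ \emph{regular} if it is continuous and $|U(x)-U(\pm2)|\le C|x\mp2|^\kappa$ near $\pm2$, for some $\kappa>0$.

We also need the coefficients
\[A_j=A_j(U)=\frac1\pi\int_0^\pi U(2\cos\theta)\cos j\theta\,d\theta .\]
They satisfy $c_j=A_j-A_{j+2}$, so $A_j=\sum_{i\ge0}c_{j+2i}$ for a polynomial. For $U\in\U_k$ and $j\le k+1$, we have $A_j=A_0$ if $j$ is even and $A_j=A_1$ if $j$ is odd.

\subsection{The Statement of the Main Theorem}
\begin{theorem}\label{main}
Assume (\ref{summable}) and let $n=n(N)\to\infty$.
\begin{enumerate}
\item If $\Lambda_N=o(n)$, then every regular $U\in\U_k$ obeys the semicircle law. Conversely, if one regular $U\in\U_k$ with $A_0A_1\ne0$ obeys it, for instance $U_k+U_{k+1}$, then $\Lambda_N=o(n)$.
\item Every continuous $U\in\U_k$ obeys the semicircle law if and only if $\Lambda_N=O(n/\log n)$.
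\item Every $U\in\U_k$ obeys the semicircle law if and only if $\Lambda_N=o(n/\log n)$.
\end{enumerate}
In parts 2 and 3, the conditions remain necessary if only functions that are constant on $(-\infty,-2]$ and on $[2,\infty)$ are considered.
\end{theorem}

\subsection{A Detailed Proof of Theorem \ref{main}}
Steps 1--4 estimate the components $U^{(j)}$ with $j<k$, which vanish in the free limit. Step 5 shows that these components alone decide the question. All estimates are for large $n$, and constants may depend on $j$ and $k$.

\medskip\noindent\textbf{Step 1.} We begin with polynomials.

\begin{lemma}\label{poly}
For a real polynomial $P$ and $j\ge0$,
\[P^{(j)}=c_j(P)\,W_j+\frac{A_{j+2}(P)}n\sum_{\substack{a+b=j\\ a\ge0,\ b\ge1}}(a+1)W_{a;b}+\frac1{n^2}\sum_{|\tau|=j}q_\tau(1/n)\,W_\tau,\]
where the $q_\tau$ are real polynomials that do not depend on $n$.
\end{lemma}

\begin{proof}
Contract $X$ with each letter of a Wick product. With $\mathbf b=(b_1,\dots,b_r)$ and $W_{-1;\mathbf b}=0$, this gives
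\begin{equation}\label{product}
XW_{a;\mathbf b}=W_{a+1;\mathbf b}+W_{a-1;\mathbf b}+\frac1n\sum_{c=1}^{a-1}W_{a-1-c;\,c,\mathbf b}+\frac1n\sum_ib_iW_{a+b_i-1;\,\mathbf b\setminus b_i}.
\end{equation}
Write the right side as $(T_0+n^{-1}T_1)W_{a;\mathbf b}$, where $T_0$ and $T_1$ act on formal combinations of types. For fixed $\mathbf b$, the operator $T_0$ is multiplication by $x$ under the identification $W_{a;\mathbf b}\leftrightarrow U_a$. The generating function $\sum_ls^lU_l(x)=(1-sx+s^2)^{-1}$ gives
\[U_l(T_0+n^{-1}T_1)W_0=W_l+\frac1n\sum_{i=0}^{l-1}U_{l-1-i}(T_0)\,T_1W_i+O(n^{-2}).\]
Now $T_1W_i=\sum_{b=1}^{i-1}W_{i-1-b;b}$. So the part of the sum with trace factor $\Tr X^b$ corresponds to
\[\sum_{r+s=l-b-2}U_rU_s=U_{l-b-1}'=\sum_{\substack{a+b\le l-2\\ a+b\equiv l\ (\mathrm{mod}\ 2)}}(a+1)U_a .\]
Multiply by $c_l(P)$ and sum over $l$.
\end{proof}

Let $p_n$ be the mean eigenvalue density of $X$, so that $\|U(X)\|^2=\int U^2p_n$. The case $j=0$ of the lemma gives
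\begin{equation}\label{moments}
\int P\,(p_n-p)=O(n^{-2})\qquad\text{for every polynomial }P.
\end{equation}
Polynomials are dense in $L^2(p_n)$. Hence, for every $U\in\U_k$, the component $U^{(j)}$ is a real combination of the $W_\tau$ with $|\tau|=j$.

\medskip\noindent\textbf{Step 2.} Next we find an exact formula for $d_j(U)$. Let $\psi_l$ be the orthonormal Hermite functions for the weight $e^{-nx^2/2}$. They satisfy
\[x\psi_l=\sqrt{\tfrac{l+1}n}\,\psi_{l+1}+\sqrt{\tfrac ln}\,\psi_{l-1},\qquad \psi_l'=\sqrt{nl}\,\psi_{l-1}-\tfrac{nx}2\psi_l,\qquad \psi_l''=\big(\tfrac{n^2x^2}4-n(l+\tfrac12)\big)\psi_l .\]
Put
\[w_{l,m}=\tfrac1n(\psi_l\psi_m'-\psi_l'\psi_m)=\sqrt{\tfrac mn}\,\psi_l\psi_{m-1}-\sqrt{\tfrac ln}\,\psi_{l-1}\psi_m .\]
Then $w_{l,m}'=-(m-l)\psi_l\psi_m$. The Christoffel--Darboux formula (see \cite{AGZ}) gives
\begin{equation}\label{CD}
p_n=\frac1n\sum_{l<n}\psi_l^2=\psi_n^2+\psi_{n-1}^2-x\psi_n\psi_{n-1}.
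\end{equation}
The three-term recursion shows that $\int x^{2m}\psi_l^2\le(4+4m/n)^m$ for $l\le n$. Summing over $m$, and applying Markov's inequality with $m=\lfloor n^{2/3}/4\rfloor$, we obtain for $l\le n$
\begin{equation}\label{tails}
\int e^{4x^2}\psi_l^2\le C,\qquad\int_{|x|>2+n^{-1/3}}\psi_l^2\le Ce^{-cn^{1/3}} .
\end{equation}
We use the weighted norm $|U|_*=\sup_xe^{-x^2}|U(x)|$.

\begin{lemma}\label{exact}
For a real Borel function $U$ of polynomial growth and $n>j$,
\begin{equation}\label{exactformula}
d_j(U)^2=\frac1{j+1}\sum_{l=n-j-1}^{n-1}\Big(\int U\,w_{l,l+j+1}\Big)^2 .
\end{equation}
Consequently, for $U\in\U_k$ and $j<k$,
\begin{equation}\label{defect}
\bigg|\,d_j(U)-\Big|\int UU_j\,(p_n-p)\Big|\,\bigg|\le\frac{C|U|_*}n .
\end{equation}
\end{lemma}

\begin{proof}
Both sides of (\ref{exactformula}) are continuous in $U\in L^2(p_n)$, so we may assume that $U=F'$ is a polynomial. Write $X=n^{-1/2}\sum\xi_\alpha B_\alpha$, where $\{B_\alpha\}$ is an orthonormal basis of the Hermitian matrices and the $\xi_\alpha$ are independent standard Gaussians. Then $\partial_\alpha\Tr F(X)=n^{-1/2}\Tr(U(X)B_\alpha)$. The gradient lowers the order of a chaos by one and multiplies the squared norm by that order. Therefore
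\[d_j(U)^2=(j+1)\,\E\big[\big((\Tr F(X))^{(j+1)}\big)^2\big].\]

We now use the classical fermionic description of the GUE. The joint eigenvalue density is $\Psi^2$, where $\Psi=\psi_0\wedge\dots\wedge\psi_{n-1}$ is the normalized Slater determinant. Multiplication by $\Psi$ is an isometry from the conjugation-invariant functions of $X$ onto the antisymmetric functions in $L^2(\R^n)$. It maps the invariant polynomials of degree at most $d$ onto the span of the $\psi_{l_1}\wedge\dots\wedge\psi_{l_n}$ with $\sum l_i\le\binom n2+d$. Chaos projections commute with conjugation, so the invariant part of the $d$-th chaos corresponds to $\sum l_i=\binom n2+d$.

Apart from a multiple of $\Psi$, the function $\Tr F\cdot\Psi$ is the sum over $l<n\le m$ of the determinants in which $\psi_l$ is replaced by $\psi_m$. The coefficients are
\[\int F\psi_l\psi_m=\frac1{m-l}\int Uw_{l,m}.\]
Keeping the terms with $m-l=j+1$ proves (\ref{exactformula}).

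For (\ref{defect}), let $\tilde\psi_l$ solve $x\tilde\psi_l=\tilde\psi_{l+1}+\tilde\psi_{l-1}$ and agree with $\psi_l$ at $l=n-1$ and $l=n$. By induction, for $|l-n|\le j+2$,
\[|\tilde\psi_l|+n|\psi_l-\tilde\psi_l|\le C(1+|x|)^C(|\psi_n|+|\psi_{n-1}|).\]
As a function of $m$, the expression $\tilde\psi_l\tilde\psi_{m-1}-\tilde\psi_{l-1}\tilde\psi_m$ satisfies the Chebyshev recursion and vanishes at $m=l$. Its value at $m=l+1$ does not depend on $l$, so by (\ref{CD}) this value is $p_n$. Hence the expression equals $U_{m-l-1}p_n$. For the indices in (\ref{exactformula}) it follows that
\[|w_{l,l+j+1}-U_jp_n|\le Cn^{-1}(1+|x|)^C(\psi_n^2+\psi_{n-1}^2).\]
Now apply (\ref{exactformula}), (\ref{tails}) and $\int UU_jp=0$.
\end{proof}

\medskip\noindent\textbf{Step 3.} By (\ref{defect}), we need the size of $p_n-p$. Put $\Delta=4-x^2$ and $\omega_\kappa=\min(1,|\Delta|)^\kappa$. The pointwise estimate below is due to G\"otze and Tikhomirov \cite{GT}. We include a short proof by Pr\"ufer variables, because it also gives the lower bound that we need.

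\begin{lemma}\label{density}
There is a constant $L$ such that $|p_n-p|\le C/(n\Delta)$ on $I_n=\{x:\Delta\ge(L/n)^{2/3}\}$. Moreover, for $0<\kappa\le1$,
\[\int e^{2x^2}|p_n-p|\le\frac{C\log n}n,\qquad\int\omega_\kappa e^{2x^2}|p_n-p|\le\frac{C_\kappa}n,\qquad\int_{3/2}^2|p_n-p|\ge\frac{c\log n}n .\]
\end{lemma}

\begin{proof}
For $x=2\cos\theta$ with $0<\theta<\pi$, put $\zeta=\psi_n-e^{i\theta}\psi_{n-1}$. Then $|\zeta|^2=p_n>0$. From $\psi_n'=n(\psi_{n-1}-x\psi_n/2)$ and $\psi_{n-1}'=n(x\psi_{n-1}/2-\psi_n)$ we get
\[\zeta'=\frac{in\sqrt\Delta}2\,\zeta-\frac{e^{i\theta}}\Delta(\zeta-\bar\zeta).\]
Let $h=\log(p_n/p)$ and $\Phi=2\arg\zeta-\theta$. The real and imaginary parts of $\zeta'/\zeta$ give
\begin{equation}\label{prufer}
h'=\frac{2\cos\Phi}\Delta,\qquad\Phi'=n\sqrt\Delta-\frac{2\sin\Phi}\Delta .
\end{equation}
Thus $h'=2n^{-1}\Delta^{-3/2}(\sin\Phi)'+O(n^{-1}\Delta^{-5/2})$. Also $p_n(0)=\sqrt{n/2\pi}\binom{2m}m4^{-m}$ with $m=\lfloor n/2\rfloor$, so $h(0)=O(1/n)$ by Stirling's formula. Integration by parts now yields $|h|\le Cn^{-1}\Delta^{-3/2}$ on $(-2,2)$. For large $L$ we therefore have, on $I_n$,
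\[|h|\le1,\qquad|p_n-p|\asymp\sqrt\Delta\,|h|,\qquad\tfrac12n\sqrt\Delta\le\Phi'\le2n\sqrt\Delta .\]

This proves the pointwise estimate, and also $\int_{I_n}|p_n-p|=O(n^{-1}\log n)$. Since $p$ has mass $O(1/n)$ outside $I_n$, the mass of $p_n$ outside $I_n$ is $O(n^{-1}\log n)$. By (\ref{tails}) and the Cauchy--Schwarz inequality, the region $|x|>2+n^{-1/3}$ contributes $O(n^{-2})$ to both weighted integrals. On the rest of the complement of $I_n$ we have $\omega_\kappa\le Cn^{-\kappa/3}$. The two upper bounds follow.

For the lower bound, cut $I_n\cap[3/2,2]$ at the points where $\Phi$ is an odd multiple of $\pi$. Since $|(\log\Delta)'|\le8\Phi'/L$, the function $\Delta$ varies by a bounded factor on each piece. So a complete piece $Q$ has length $|Q|\asymp1/(n\sqrt\Delta)$, and it contains an interval of comparable length on which $\cos\Phi\ge1/2$. On that interval $h'\ge1/\Delta$, and hence $\int_Q|h|\ge c|Q|^2/\Delta$. Therefore
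\[\int_Q|p_n-p|\ge c\int_Q\frac{dx}{n\Delta}.\]
The two incomplete pieces contribute $O(1)$ to $\int dx/\Delta$. Summing over the complete ones finishes the proof.
\end{proof}

\medskip\noindent\textbf{Step 4.} We can now estimate the low chaoses in each of the three classes.

\begin{lemma}\label{low}
Let $U\in\U_k$ and $1\le j<k$. Then $d_j(U)=O(n^{-1}\log n)$. If $U$ is continuous, then $d_j(U)=o(n^{-1}\log n)$. If $U$ is regular, then
\begin{equation}\label{lowexp}
\Big\|U^{(j)}-\frac{A_j}n\sum_{\substack{a+b=j\\a\ge0,\ b\ge1}}(a+1)W_{a;b}\Big\|=o(1/n).
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{defect}) and Lemma \ref{density}, $d_j(U)\le C|U|_*n^{-1}\log n$. This is the first claim.

Let $U$ be continuous and let $\delta>0$. By weighted polynomial approximation for a Gaussian weight, there is a polynomial $P$ with $|U-P|_*\le\delta$. Then $|c_i(P)|\le C\delta$ for $i<k$. So $\tilde P=P-\sum_{i<k}c_i(P)U_i$ belongs to $\U_k$ and $|U-\tilde P|_*\le C\delta$. Lemma \ref{poly} gives $d_j(\tilde P)=O(1/n)$, while $d_j(U-\tilde P)\le C\delta n^{-1}\log n$. This proves the second claim.

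Let $U$ be regular. For small $\kappa>0$ we can write $U=\ell+\omega_\kappa f$, where $\ell$ is affine and $f$ is continuous, has polynomial growth and vanishes at $\pm2$. Approximate $f$ in $|\cdot|_*$ by a continuous $\tilde f$ with compact support in $\R\setminus\{\pm2\}$. Then approximate $\omega_\kappa\tilde f/\Delta$ by a polynomial $Q$ in the norm $\sup e^{-x^2/2}|\cdot|$. In this way $P=\ell+\Delta Q$ satisfies $|U-P|\le\delta\omega_\kappa e^{x^2}$.

Define $\tilde P$ as before. The second integral in Lemma \ref{density} controls $U-P$, and (\ref{moments}) controls $P-\tilde P$. Together they give
\[\Big|\int(U-\tilde P)U_j(p_n-p)\Big|\le C\delta/n .\]
So $d_j(U-\tilde P)\le C\delta/n$ by (\ref{defect}). Also $|A_j(U)-A_j(\tilde P)|\le C\delta$. Finally, (\ref{lowexp}) holds for $\tilde P$ by Lemma \ref{poly}, because $c_j(\tilde P)=0$. Let $\delta\to0$.
\end{proof}

\medskip\noindent\textbf{Step 5.} Write $S_N=L_N+H_N$, where $L_N$ collects the chaoses of orders $1,\dots,k-1$ and $H_N$ collects the others. By (\ref{mehler}),
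\[\|L_N\|^2=\sum_{1\le j<k}d_j(U)^2v_j .\]
Let $P_r=\sum_{j=k}^rc_jU_j$. Lemma \ref{poly} gives $\|P_r(X)-\sum_{j=k}^rc_jW_j\|\to0$. Lemma \ref{density} gives $\|U(X)-P_r(X)\|^2\to\sum_{j>r}c_j^2$. Since $v_j\le KN$ for $j\ge k$, we obtain
\begin{equation}\label{trunc}
\limsup_N\frac1N\Big\|H_N-\sum_{j=k}^rc_jZ_j\Big\|^2\le K\sum_{j>r}c_j^2,\qquad\frac1N\Big\|\sum_{t=1}^NU(x_t)-\sum_{j=k}^rc_jz_j\Big\|^2\le K\sum_{j>r}c_j^2 .
\end{equation}
In particular $\|H_N\|^2/N\to\sigma^2$. By Lemma \ref{transfer} and the free central limit theorem,
\begin{equation}\label{high}
\mu_{H_N/\sqrt N}\to\SC(0,\sigma^2)\quad\text{in probability in }\mathcal P_2 .
\end{equation}

\begin{lemma}\label{criterion}
A function $U\in\U_k$ obeys the semicircle law if and only if $\|L_N\|^2=o(N)$.
\end{lemma}

\begin{proof}
Sufficiency follows from (\ref{high}) and (\ref{HW}).

For necessity, write $L_N=\sum_{1\le|\tau|<k}u_\tau Z_\tau$. The last assertion of Lemma \ref{diagram} gives $\sum u_\tau^2v_{|\tau|}\le C\|L_N\|^2$. Its first assertion then gives $\E\tr L_N^4\le C\|L_N\|^4$. Put $t_N^2=N+\|L_N\|^2$. By (\ref{trunc}), $S_N/t_N$ is approximated in norm, arbitrarily well for large $N$, by matrices with bounded expected fourth moments. So $x^2$ is uniformly integrable for the measures $\E\mu_{S_N/t_N}$.

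Suppose that $N/t_N^2\to\vartheta$ along a subsequence. If $U$ obeys the semicircle law, these measures converge to $\SC(0,\vartheta\sigma^2)$. Their second moments are $(\|H_N\|^2+\|L_N\|^2)/t_N^2$, which tend to $\vartheta\sigma^2+1-\vartheta$. Hence $\vartheta=1$.
\end{proof}

\medskip\noindent\textbf{Step 6.} We conclude the proof. Since $v_j\le N\Lambda_N^2$ for every $j\ge1$, the three sufficient conditions follow from Lemmas \ref{low} and \ref{criterion}.

To prove necessity, we must bound $v_1$ and $v_2$. If $j\ge k$, then $v_j=O(N)$ and there is nothing to prove. So fix $j\in\{1,2\}$ with $j<k$.

In part 1, (\ref{lowexp}) and the last assertion of Lemma \ref{diagram} give $d_j(U)\ge c/n$. Lemma \ref{criterion} then gives $v_j=o(Nn^2)$.

For parts 2 and 3, let $\hat U_i$ equal $U_i$ on $[-2,2]$ and extend it continuously by constants. By (\ref{moments}) and Lemma \ref{density} with $\kappa=1$, we have $\int\hat U_iU_j(p_n-p)=O(1/n)$. For a bounded Borel function $f$ that vanishes outside $(3/2,2)$, put
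\[V_f=f-\sum_{i<k}c_i(f)\hat U_i\in\U_k .\]
By (\ref{defect}),
\begin{equation}\label{test}
d_j(V_f)=\Big|\int fU_j(p_n-p)\Big|+O(\|f\|_\infty/n).
\end{equation}
Note that $U_j\ge1$ on $[3/2,2]$.

In part 2, Lemma \ref{criterion} shows that the seminorms $f\mapsto(v_j/N)^{1/2}d_j(V_f)$ tend to zero pointwise on the Banach space $C_0(3/2,2)$. By the Banach--Steinhaus theorem, their norms are bounded. By (\ref{test}) and the lower bound in Lemma \ref{density}, these norms are at least $c(v_j/N)^{1/2}n^{-1}\log n$. Hence $v_j=O(Nn^2/\log^2n)$.

In part 3, suppose that $v_j\ge cNn^2/\log^2n$ along a subsequence. By Lemma \ref{criterion} and (\ref{test}), the functions $(n/\log n)\,U_j\,(p_n-p)$ tend to zero weakly in $L^1(3/2,2)$ along it. By the Dunford--Pettis theorem they are uniformly integrable. They also tend to zero pointwise, by the first estimate in Lemma \ref{density}. So they tend to zero in $L^1(3/2,2)$, which contradicts the lower bound in that lemma. \qed

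\section{Limit Theorems below the Critical Dimension}

In this section $k\ge3$. We treat the center of the spectrum separately, so we put $S_N^\circ=S_N-(\tr S_N)I$. There are only two types of degree one, and hence
\[U^{(1)}=\alpha_nX+\beta_n(\Tr X)I\]
for real numbers $\alpha_n$ and $\beta_n$. If $U\in\U_k$ is regular, Lemma \ref{low} gives $\alpha_n=o(1/n)$ and $n\beta_n\to A_1$. If it is a polynomial, Lemma \ref{poly} shows that $B=\lim n^2\alpha_n$ exists. Define a random element of $\mathcal A$ and a scale by
\begin{align*}
y_N&=\sum_{t=1}^N\Big[U(x_t)+\alpha_nx_t+\frac1n\sum_{\substack{a,b\ge1\\a+b<k}}(a+1)A_{a+b}\,g^{(b)}_tU_a(x_t)\Big],\\
s_N^2&=N+\alpha_n^2v_1+\frac1{n^2}\sum_{2\le j<k}A_j^2v_j .
\end{align*}

\begin{theorem}\label{model}
Assume (\ref{summable}) with $k\ge3$, and let $U\in\U_k$ be regular. Suppose that $A_0\ne0$, or that $U$ is odd and $A_1\ne0$. Then $S_N^\circ/s_N\approx y_N/s_N$ for every sequence $n=n(N)\to\infty$.
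\end{theorem}

\begin{proof}
The matrices $Z_{0;b}$ are scalar. By (\ref{lowexp}) and (\ref{mehler}), $S_N$ differs by a scalar matrix from
\[M_N=H_N+\alpha_nZ_1+\frac1n\sum_{\substack{a,b\ge1\\a+b<k}}(a+1)A_{a+b}Z_{a;b}+E_N,\qquad\|E_N\|^2=o\Big(\frac1{n^2}\sum_{2\le j<k}v_j\Big).\]
If $A_0\ne0$, then $\|E_N\|=o(s_N)$ because $v_j\le v_2$. If $U$ is odd, its even chaoses vanish. Then only odd $j$ occur in the bound for $E_N$, and $A_1\ne0$ gives the same conclusion.

Lemma \ref{transfer} and (\ref{trunc}) now give $M_N/s_N\approx y_N/s_N$. Centering is a Lipschitz map of $\mathcal P_2$, and $\phi(y_N)=0$. The theorem follows.
\end{proof}

When $A_0\ne0$ and $\sigma>0$, a small dimension can change the center and the radius of the spectrum, but not its shape.

\begin{corollary}\label{shape}
In Theorem \ref{model}, suppose that $A_0\ne0$ and $\sigma>0$. Then the spectral distribution of $S_N^\circ/(\tr (S_N^\circ)^2)^{1/2}$ converges in probability to $\SC(0,1)$. Moreover, $\tr (S_N^\circ)^2/s_N^2$ has the same limits in law, along subsequences, as $V_N/s_N^2$, where
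\[V_N=\sigma^2N+\sum_{s,t=1}^N\rho(s-t)\,\gamma_s\gamma_t,\qquad\gamma_t=\alpha_n+\frac{2A_0}ng_t^{(1)} .\]
\end{corollary}

\begin{proof}
Since $\rho(t)\to0$, for $j\ge3$ and $\epsilon>0$ we have $v_j\le\epsilon v_2+C_\epsilon N$. So the terms of $y_N$ with $a+b\ge3$ have norm $o(s_N)$, and
\[y_N=\sum_tU(x_t)+\sum_t\gamma_tx_t+o(s_N).\]
For the same reason, $\E V_N=\sigma^2N+\alpha_n^2v_1+4A_0^2v_2/n^2\asymp s_N^2$.

We use the following theorem of \cite{NPS}: a vector of self-adjoint multiple Wigner integrals of fixed orders, whose covariance converges, tends to a semicircular family if each component tends to a semicircular element. Apply it to $N^{-1/2}z_k,\dots,N^{-1/2}z_r$ together with an arbitrary sequence of standard semicircular elements in the real span of the $x_t$. These components are orthogonal, and any whose variance tends to zero can be dropped. Then let $r\to\infty$, using (\ref{trunc}). We find that the law of
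\[V_N^{-1/2}\sum_t\big(U(x_t)+\gamma_tx_t\big)\]
tends to $\SC(0,1)$ in $\mathcal P_2$, uniformly in the values of the $\gamma_t$.

Therefore, along any subsequence on which $V_N/s_N^2$ converges in law to some $V$, Theorem \ref{model} gives $\mu_{S_N^\circ/s_N}\to\SC(0,V)$ in law in $\mathcal P_2$. The variable $V_N$ is a nonnegative quadratic polynomial in Gaussian variables. So the Carbery--Wright inequality \cite{CW} gives $\mathbb P(V_N\le\epsilon\E V_N)\le C\sqrt\epsilon$, and $V>0$ almost surely. Both claims now follow from the continuous mapping theorem.
\end{proof}

We turn to power-law correlations. Let $0<D<1$ and $C_D=2/((1-D)(2-D))$. Put $f_s(u)=c(s-u)_+^{-(1+D)/2}$, with $c>0$ chosen so that $\int f_sf_{s'}=|s-s'|^{-D}$. If $qD<1$, the Hermite kernel $\xi_q=\int_0^1f_s^{\otimes q}\,ds$ belongs to $L^2(\R^q)$ \cite{Taqqu}. Let $G_b$ be independent isonormal Gaussian processes on $L^2(\R^b)$. Define
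\[\eta_a=\sqrt{q-a}\;(\mathrm{id}\otimes G_{q-a})\xi_q\in L^2(\R^a),\qquad Y_q=\sum_{a=1}^{q-1}(a+1)I_a(\eta_a),\]
where $I_a$ is the multiple Wigner integral. Thus $Y_q$ is a sum of free integrals whose kernels are classical Gaussian.

\begin{theorem}\label{phase}
Let $k\ge3$ and $\rho(t)\sim|t|^{-D}$ with $1/k<D<1$. Let $U\in\U_k$ be a polynomial with $(A_0,A_1)\ne(0,0)$. Put $q=2$ if $A_0\ne0$, and $q=3$ otherwise. Suppose that $\log n/\log N\to\gamma>0$. Then
\[nN^{D/2-1}\tr S_N\overset{d}{\to}\mathcal N(0,A_1^2C_D),\]
and the following limits hold in law in $\mathcal P_2$.
\begin{enumerate}
\item If $\gamma>\max\{\frac{1-qD}2,\frac{1-D}4\}$, the spectral distribution of $N^{-1/2}S_N^\circ$ tends to $\SC(0,\sigma^2)$.
\item If $\frac{(q-1)D}2<\gamma<\frac{1-qD}2$, the spectral distribution of $nN^{qD/2-1}S_N^\circ$ tends to the random law of $A_qY_q$.
\item If $\gamma<\min\{\frac{(q-1)D}2,\frac{1-D}4\}$, the spectral distribution of $n^2N^{D/2-1}S_N^\circ$ tends to $\SC(0,B^2C_D)$.
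\end{enumerate}
The range in part 2 is non-empty exactly when $D<1/(2q-1)$. The law of $Y_2$ is $\SC(0,4\sum_i\lambda_i^2\varepsilon_i^2)$, where the $\varepsilon_i$ are independent standard Gaussians and the $\lambda_i$ are the eigenvalues of the kernel $|s-s'|^{-D}$ on $[0,1]$. The law of $Y_3$ is random, and almost surely it is not a semicircle law.
\end{theorem}

\begin{proof}
We have $v_1\sim C_DN^{2-D}$. Also $v_j\asymp N^{2-jD}$ if $jD<1$, and $v_j=O(N\log N)$ otherwise.

The first chaos of $\tr S_N$ is $(\alpha_n/n+\beta_n)\sum_t\Tr X_t$. It is Gaussian with variance $(A_1^2+o(1))v_1/n^2$. The other chaoses have total variance at most $v_2\operatorname{Var}(\tr U(X))$, which is $O(v_2/n^2)$ by the Poincar\'e inequality. Since $v_2=o(v_1)$, the first claim follows.

By Lemma \ref{poly}, $S_N$ differs by a scalar matrix from
\[H_N+\frac{A_q}n\sum_{a=1}^{q-1}(a+1)Z_{a;q-a}+\frac{B+o(1)}{n^2}Z_1+E_N,\qquad\|E_N\|^2\le\frac{Cv_2}{n^4}+\frac C{n^2}\Big(N+\sum_{q<j<k}v_j\Big).\]
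The squared norms of the first three terms are $O(N)$, $O(v_q/n^2)$ and $O(v_1/n^4)$. Comparing exponents, we see that in parts 1, 2 and 3 respectively only the first, second or third term survives the normalization. Part 1 follows from (\ref{high}). Part 3 is Wigner's theorem, because $Z_1/\sqrt{v_1}$ is a GUE matrix.

For part 2, by Lemma \ref{transfer} it suffices to find the limit of $N^{qD/2-1}\sum_{a=1}^{q-1}(a+1)z_{a;q-a}$. The expected products of its moments are sums over the pairings with $\chi(\pi)=0$ in Lemma \ref{diagram}. For such a pairing with $m$ factors,
\[N^{m(qD/2-1)}J_N(\pi)=\int_{[0,1]^m}\prod_{i<j}\big(N^D\rho(\lceil Ns_i\rceil-\lceil Ns_j\rceil)\big)^{l_{ij}}\,ds .\]
The integrand converges almost everywhere to $\prod_{i<j}|s_i-s_j|^{-Dl_{ij}}$, and it is bounded by a constant times this function. The integral of this function is the contraction of $m$ copies of $\xi_q$ along $\pi$, so it is at most $\|\xi_q\|^m$. By dominated convergence, the expected products of moments converge to those of $Y_q$. These determine the law of $\mu_{Y_q}$, as in the proof of Lemma \ref{transfer}.

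The element $Y_2=2I_1(\eta_1)$ is semicircular with variance $4\|\eta_1\|^2$. The positive operators with kernels $\xi_2$ and $|s-s'|^{-D}$ have equal traces of all powers $m\ge2$, so they have the same non-zero eigenvalues. Diagonalizing $\xi_2$ gives the stated formula.

For $Y_3=2I_1(\eta_1)+3I_2(\eta_2)$, regard $\eta_2$ as a symmetric Hilbert--Schmidt operator. A connected diagram with four rows of length one or two is a cycle or a path. Hence the fourth free cumulant is
\[R_4(Y_3)=81\Tr\eta_2^4+c'\|\eta_2\eta_1\|^2\]
with a constant $c'\ge0$. The Gaussian element $\eta_2$ is not identically zero, so it is almost surely non-zero. Thus $R_4(Y_3)>0$ almost surely, and $Y_3$ is not semicircular. Its variance $4\|\eta_1\|^2+9\|\eta_2\|^2$ is not constant, so its law is random.
\end{proof}

\section{Examples and Remaining Cases}

For $U=U_k$ we have $(A_0,A_1)=(1,0)$ if $k$ is even, and $(A_0,A_1)=(0,1)$ if $k$ is odd. So for $k\ge3$, Theorem \ref{model} covers every Chebyshev polynomial, every $\rho$ satisfying (\ref{summable}) and every rate of growth of $n$.

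Take $\rho(t)=(1+|t|)^{-D}$ and $n=\lfloor N^\gamma\rfloor$. For $U_4$ with $1/4<D<1/3$, the free theorem predicts a deterministic semicircle on the scale $\sqrt N$. When $D/2<\gamma<1/2-D$, the spectrum is instead a semicircle with a random radius, on the larger scale $N^{1-D}/n$. For $U_7$ with $1/7<D<1/5$ and $D<\gamma<(1-3D)/2$, the centered and rescaled spectrum has a random limit that is not a semicircle at all.

Theorem \ref{main} and Lemma \ref{criterion} need no non-degeneracy assumption on $U$ for the classes as a whole, but Section 4 does. We have not identified the limits below the critical dimension when $A_0=A_1=0$, or when $U$ is not regular. We have also treated only complex Hermitian matrices. The product rule (\ref{product}) and the exact formula (\ref{exactformula}) both use this structure, so real symmetric matrices require a separate analysis.

\begin{thebibliography}{99}
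\bibitem{AGZ} G. W. Anderson, A. Guionnet, O. Zeitouni: An Introduction to Random Matrices. Cambridge University Press (2010).
\bibitem{AB} M. Anshelevich, D. Buzinski: Hermite trace polynomials and chaos decompositions for the Hermitian Brownian motion. arXiv:2207.13180.
\bibitem{BT} S. Bai, M. S. Taqqu: Sensitivity of the Hermite rank. arXiv:1710.01612.
\bibitem{BV} P. Biane, D. Voiculescu: A free probability analogue of the Wasserstein metric on the trace-state space. Geom. Funct. Anal. 11, 1125--1138 (2001).
\bibitem{BM} P. Breuer, P. Major: Central limit theorems for non-linear functionals of Gaussian fields. J. Multivariate Anal. 13, 425--441 (1983).
\bibitem{CD} T. Cabanal-Duvillard: Fluctuations de la loi empirique de grandes matrices al\'eatoires. Ann. Inst. H. Poincar\'e Probab. Statist. 37, 373--402 (2001).
\bibitem{CW} A. Carbery, J. Wright: Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math. Res. Lett. 8, 233--248 (2001).
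\bibitem{DJP} M. Diaz, A. Jaramillo, J. C. Pardo: Fluctuations for matrix-valued Gaussian processes. arXiv:2001.03718.
\bibitem{DMR} C. Donati-Martin, A. Rouault: Extension of a theorem of Wschebor to free and matrix Brownian motions. arXiv:2505.21014.
\bibitem{GS} L. Giraitis, D. Surgailis: CLT and other limit theorems for functionals of Gaussian processes. Z. Wahrsch. Verw. Gebiete 70, 191--212 (1985).
\bibitem{GT} F. G\"otze, A. Tikhomirov: The rate of convergence for spectra of GUE and LUE matrix ensembles. Cent. Eur. J. Math. 3, 666--704 (2005).
\bibitem{KNPS} T. Kemp, I. Nourdin, G. Peccati, R. Speicher: Wigner chaos and the fourth moment. Ann. Probab. 40, 1577--1635 (2012).
\bibitem{MS} J. A. Mingo, R. Speicher: Second order freeness and fluctuations of random matrices I. J. Funct. Anal. 235, 226--270 (2006).
\bibitem{NPS} I. Nourdin, G. Peccati, R. Speicher: Multi-dimensional semicircular limits on the free Wigner chaos. Seminar on Stochastic Analysis, Random Fields and Applications VII, 211--221, Birkh\"auser (2013).
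\bibitem{NT} I. Nourdin, M. S. Taqqu: Central and non-central limit theorems in a free probability setting. J. Theoret. Probab. 27, 220--248 (2014).
\bibitem{Taqqu} M. S. Taqqu: Convergence of integrated processes of arbitrary Hermite rank. Z. Wahrsch. Verw. Gebiete 50, 53--83 (1979).
\bibitem{Wang} Z. Wang: Central limit theorems for a stationary semicircular sequence in free probability. arXiv preprint (December 2017).
\end{thebibliography}
\end{document}
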